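# The Minimax Efficiency Bound for Doubly Robust Difference-in-Differences Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A doubly robust difference-in-differences estimator is justified by the assumption that one of two working models is correct, yet its efficiency is judged against a bound that ignores this assumption. We derive the local asymptotic minimax bound for the average treatment effect on the treated that takes it into account. We consider a logistic propensity score model and a linear trend model, with a fixed number of covariates, bounded data, nondegenerate noise and overlap, for panel data and for stationary repeated cross-sections. Even when both models are correct, the bound is strictly below the semiparametric efficiency bound unless one of two explicit linearity conditions holds. If the two models separately reduce the variance by $A$ and $B$, regular estimators pay at least $\min(A,B)$ for double robustness, over the larger single-model bound. The minimax price is at most two thirds of this, and is asymptotic to $(\pi/4)\min(A,B)^4/\max(A,B)^3$ as $\min(A,B)/\max(A,B)\to0$. We also give a closed-form adjustment of the estimators of Sant'Anna and Zhao. Its asymptotic absolute error is stochastically no larger along every sequence of distributions satisfying either model, and is strictly smaller under a nondegeneracy condition. Its confidence intervals are uniformly valid and never longer than the Wald interval.

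## 1 Introduction

Doubly robust (DR) estimators are a standard way to adjust for covariates in difference-in-differences (DID) designs. Sant'Anna and Zhao (2020), henceforth SZ, construct estimators of the average treatment effect on the treated (ATT) that give valid inference when either a propensity score model or a model for the comparison group's trend is correct. When all their working models are correct, their preferred estimators attain the semiparametric efficiency bound. This property, called local efficiency, is the usual optimality criterion for DR estimators.

SZ warn that a bound which omits a maintained restriction can make an inefficient estimator look efficient. Their example is the stationarity of repeated cross-sections. But the user of a parametric DR estimator maintains one more restriction, namely that *at least one working model is correct*. It is natural to think that this restriction is useless where both models hold. There it does not lower the bound for regular estimators (Robins and Rotnitzky, 2001), and irregular estimators of a scalar usually pay for a gain at one distribution with a loss nearby.

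In this paper, we ask how precisely the ATT can be estimated under this either-or restriction. We adopt the logistic and linear working models of SZ, with a fixed number of covariates, bounded data, nondegenerate noise and overlap. We cover both panel and repeated cross-section data, and make three contributions.

First, we derive the local asymptotic minimax bound at every distribution that satisfies at least one working model and meets our regularity bounds with slack. When both models hold, it is strictly below the semiparametric bound, with two exceptions. One is that the conditional ATT is linear in the covariates. The other is that the propensity odds times the comparison group's conditional variance is linear in them. Outside these cases, local efficiency does not imply minimax optimality.

Second, we quantify the price of double robustness. Suppose that both models hold, and that knowing one or the other would reduce the variance by $A$ or by $B$. Define the price as the excess risk over the larger of the two single-model bounds. A locally efficient estimator pays $\min(A,B)$. The minimax price is at most two thirds of this, and it obeys a fourth-power law:
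$$
\text{price}\sim\frac{\pi}{4}\,\frac{\min(A,B)^4}{\max(A,B)^3}\qquad\text{as }\frac{\min(A,B)}{\max(A,B)}\to0 .
$$
In this regime, almost all of the usual price comes from insisting on regularity.

Third, we improve the SZ estimators without giving up robustness. We subtract clipped versions of two specification statistics. The asymptotic absolute error is then stochastically no larger along every sequence of distributions satisfying either model, including sequences where the other model fails only slightly. It is strictly smaller whenever both statistics explain some of the estimator's variance. In that case the associated confidence intervals, which are uniformly valid, are strictly shorter.

**Related literature:** The single-model bounds are classical. Hahn (1998) and Chen, Hong and Tarozzi (2008) show that information on the propensity score lowers the bound for the ATT. Shu and Tan (2018) discuss the tension between this smaller bound and double robustness. Our approximation of bounds by finitely many moments follows Chamberlain (1987), and the link between efficiency gains and specification tests is developed by Chen and Santos (2018).

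Cao, Tsiatis and Davidian (2009) and Tan (2010) lower the variance of DR estimators when the outcome model is wrong. van der Laan, Luedtke and Carone (2024) and Gu, Yin, Cai and Fan (2026) weaken the conditions needed to reach the usual bound. These methods do not aim to go below it when both models hold. Lewbel, Choi and Zhou (2023) weight two estimators by their specification statistics. Testa, Chiaromonte and Roeder (2025) use clipping to protect against the failure of both models. Liu, Mukherjee and Robins (2026) study inadmissibility of debiased estimators in structure-agnostic models, where the issue is bias from nuisance estimation.

Our clipping rule is the limited translation rule of Efron and Morris (1971). Hodges and Lehmann (1952), Bickel (1983, 1984) and Armstrong, Kline and Sun (2025) study shrinkage toward a single doubtful restriction, where any gain requires a higher maximum risk; see also Leeb and Pötscher (2005). The uniform gains of Hansen (2016) and Cheng, Liao and Shi (2019) rely on a Stein effect for vector parameters. Our gain concerns a scalar and comes from the nonconvexity of the model. The usual local minimax theorem assumes a convex tangent cone (van der Vaart, 1998, Theorem 25.21). Cai and Low (2004) give minimax rates, up to constants, for linear functionals on unions of convex sets.

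**Organization of the paper:** Section 2 describes the framework and gives the bound. Section 3 develops estimation and inference, and Section 4 concludes. All proofs are in the two appendices.

## 2 Difference-in-differences

### 2.1 Background

Let $D$ indicate the treated group, and let $X\in\mathbb R^k$ be pre-treatment covariates whose first element is one. With panel data we observe $(Y_0,Y_1,D,X)$. With repeated cross-sections we observe $(Y,D,T,X)$, where $T\in\{0,1\}$ is the period, $Y=Y_T$ and $\lambda=\mathbb P(T=1)$. To treat both cases at once, define
$$
Y^\circ=Y_1-Y_0\quad\text{(panel)},\qquad Y^\circ=\frac{T-\lambda}{\lambda(1-\lambda)}\,Y\quad\text{(repeated cross-sections)}.
$$
In the panel case, conditioning on $T$ and all terms involving $T$ are to be dropped.

**Assumption 1.** The observations are i.i.d. With repeated cross-sections, $T$ is independent of $(D,X)$. No unit is treated in period 0, and the untreated potential outcomes satisfy $\mathbb E[Y_1(0)-Y_0(0)\mid D,X]=\mathbb E[Y_1(0)-Y_0(0)\mid X]$.

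Write $p(X)=\mathbb P(D=1\mid X)$, and let $m_d(X)=\mathbb E[Y^\circ\mid D=d,X]$ be the trend in group $d$. The conditional ATT is $\theta(X)=m_1(X)-m_0(X)$. The ATT is the following functional of the observed law $P$:
$$
\tau(P)=\mathbb E[D\theta(X)]/\mathbb E[D].
$$
Put $Y^\perp=Y^\circ-\mathbb E[Y^\circ\mid D,T,X]$ and $\omega^2(X)=\mathbb E[(Y^\perp)^2\mid D=0,X]$.

Fix $\varepsilon>0$ and a probability measure $\nu$ under which the elements of $X$ are bounded and linearly independent, and do not span $L^2(\nu)$. Discrete and continuous covariates are both allowed.

**Assumption 2.** The law of $X$ has a $\nu$-density with values in $[\varepsilon,1/\varepsilon]$. Almost surely, $p(X)$ and $\lambda$ lie in $[\varepsilon,1-\varepsilon]$, the observed outcomes lie in $[-1/\varepsilon,1/\varepsilon]$, and $\operatorname{Var}(Y^\circ\mid D,T,X)\ge\varepsilon$.

Let $\mathcal P$ be the set of observed laws satisfying Assumptions 1 and 2. We call $P$ *interior* if it satisfies Assumption 2 with some $\varepsilon'>\varepsilon$. No smoothness is imposed on any regression function.

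Proposition 1 of SZ shows that, without functional form restrictions, the efficient influence function is
$$
\eta^e=\frac1{\mathbb E[D]}\Big\{D\big(\theta(X)-\tau\big)+DY^\perp-(1-D)\frac{p(X)}{1-p(X)}Y^\perp\Big\}.\tag{2.1}
$$
The semiparametric efficiency bound is $V^e=\mathbb E[(\eta^e)^2]$.

### 2.2 The doubly robust model

With $\Lambda$ the logistic function, the two working models and their union are
$$
\begin{aligned}
\mathcal M_1&=\{P\in\mathcal P:\ p(X)=\Lambda(X'\gamma)\text{ for some }\gamma\},\\
\mathcal M_2&=\{P\in\mathcal P:\ m_0(X)=X'\beta\text{ for some }\beta\},\qquad \mathcal M=\mathcal M_1\cup\mathcal M_2 .
\end{aligned}
$$
For an estimator sequence $\check\tau$ and $P\in\mathcal M$, define
$$
\operatorname{Risk}(\check\tau,P)=\lim_{L\to\infty}\lim_{\iota\to0}\limsup_{n\to\infty}\ \sup_{Q\in\mathcal M,\ \|Q-P\|\le\iota}\mathbb E_Q\min\{n(\check\tau-\tau(Q))^2,L\},
$$
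where $\|Q-P\|$ is total variation distance. The *minimax efficiency bound* is
$$
V^*(P)=\inf_{\check\tau}\operatorname{Risk}(\check\tau,P).
$$
The supremum includes slight violations of either working model, so superefficiency at $P$ alone does not lower this risk.

### 2.3 Minimax efficiency bound

The variance reductions due to the two models are
$$
A=\frac{\min_b\mathbb E\big[p(X)(1-p(X))\,(\theta(X)-X'b)^2\big]}{\mathbb E[D]^2},\tag{2.2}
$$
$$
B=\frac1{\mathbb E[D]^2}\min_b\mathbb E\Big[\frac{1-p(X)}{\omega^2(X)}\Big(\frac{p(X)\,\omega^2(X)}{1-p(X)}-X'b\Big)^2\Big].\tag{2.3}
$$
The bound also involves a two-dimensional Gaussian problem. For independent $\xi_1\sim N(0,A)$ and $\xi_2\sim N(0,B)$, let
$$
R(A,B)=\inf_\delta\ \sup_{u_1u_2=0}\ \mathbb E\big[\big(\delta(u_1+\xi_1,u_2+\xi_2)-u_1-u_2\big)^2\big].\tag{2.4}
$$
This is the minimax risk for the sum of two normal means when at least one of them is zero.

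**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $P\in\mathcal M$ be interior. With either panel or repeated cross-section data,*
$$
V^*(P)=\begin{cases}V^e-A,&P\in\mathcal M_1\setminus\mathcal M_2,\\ V^e-B,&P\in\mathcal M_2\setminus\mathcal M_1,\\ V^e-A-B+R(A,B),&P\in\mathcal M_1\cap\mathcal M_2 .\end{cases}
$$

When exactly one model is correct, the bound is that of a researcher who is told which one it is. The reason is that, in $\mathcal M$, strong evidence against one model certifies the other.

When both are correct, the data cannot reveal which of them might be slightly wrong. The larger single-model bound is $V^e-\min(A,B)$, so the minimax price of double robustness is $R(A,B)-\max(A,B)$. The next theorem describes this price.

**Theorem 2.** *If $AB=0$, then $R(A,B)=A+B$. If $AB>0$, then:*

*(a) $0<R(A,B)-\max(A,B)\le\frac23\min(A,B)$.*

*(b) As $\min(A,B)/\max(A,B)\to0$,*
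$$
R(A,B)-\max(A,B)=\Big(\frac\pi4+o(1)\Big)\frac{\min(A,B)^4}{\max(A,B)^3}.
$$

The fourth power comes from two successive squarings. Suppose that $B$ is much smaller than $A$, and start from the rule that uses only the first observation in (2.4). Its squared bias $u_2^2$ can be offset by shrinking that observation in proportion to an unbiased estimate of $u_2^2$. This adds variance of order $B^2/A$, but only near the origin. A second, much smaller shrinkage offsets that variance, at a cost of order $(B^2/A)^2/A$ far from the origin. The theorem shows that the process cannot be continued.

Combining the two theorems gives the following.

**Corollary 1.** *Let $P\in\mathcal M_1\cap\mathcal M_2$ be interior. Then*
$$
V^e-\min(A,B)\le V^*(P)\le V^e-\tfrac13\min(A,B).
$$
*In particular, $V^*(P)=V^e$ if and only if $\theta(X)$ or $\omega^2(X)p(X)/(1-p(X))$ is almost surely linear in $X$.*

For example, take one covariate with at least three support points, a nonzero logit slope, homoskedastic outcomes and a strictly convex conditional ATT. Both working models can hold exactly, and yet $V^*<V^e$. When both models hold, the gain is at most a factor of two, since $A+B\le V^e$.

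**Remark 1.** These results do not contradict SZ, whose bound concerns regular estimators in the unrestricted model. They do help to interpret Table 1 of SZ, although the designs there have unbounded variables. With only the outcome model correct, that table reports a variance of 10.6 for the improved estimator, against $V^e=11.6$. Theorem 1 says that $V^e$ need not be a floor in this case. With only the propensity score correct, it reports 971.2 against $V^e=11.1$. Theorem 1 says that a gap of this kind is avoidable.

The mechanism extends to any number of models at the level of the limit experiment.

**Proposition 1.** *Consider the Gaussian shift experiment on a Hilbert space, with shift $h$ in a union of closed subspaces $\mathcal T_1,\dots,\mathcal T_J$. The minimax squared-error risk for $\langle f,h\rangle$ equals $\|f\|^2$ if $f$ belongs to some $\mathcal T_j$. Otherwise it is strictly smaller.*

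Thus, in the limit experiment, a locally efficient multiply robust estimator is minimax only if it is already efficient in one constituent model. This is the case for the average treatment effect, for which the propensity score is ancillary (Hahn, 1998). It generally fails for the ATT.

## 3 Estimation and inference

We start from the improved estimators of SZ, denoted by $\hat\tau$. Let $\hat\gamma$ minimize $\mathbb E_n[(1-D)e^{X'\gamma}-DX'\gamma]$, as in Graham, Pinto and Egel (2012). With panel data,
$$
\hat\tau=\mathbb E_n\big[(D-(1-D)e^{X'\hat\gamma})(Y_1-Y_0-X'\hat\beta^{wls})\big]\big/\mathbb E_n[D],
$$
where $\hat\beta^{wls}$ is the least squares coefficient with weights $(1-D)e^{X'\hat\gamma}$. With repeated cross-sections, $\hat\tau$ is the estimator $\hat\tau^{dr,rc}_{2,imp}$ in Section 3.2 of SZ. It combines $\hat\gamma$ with one linear regression for each group and period.

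### 3.1 Specification statistics

Choose bounded functions $g_1,g_2,\dots$ which, together with the elements of $X$, are linearly independent and have dense span in $L^2(\nu)$. Suitably pruned monomials will do. Let $G=(g_1(X),\dots,g_K(X))'$. If the list is finite, use all of it once $K$ exceeds its length. Throughout, $K$ is fixed as $n\to\infty$.

Let $\hat Y^\circ$ be $Y^\circ$ with $\lambda$ replaced by $\hat\lambda=\mathbb E_n[T]$. Let $\hat\beta$ be the ordinary least squares coefficient of $\hat Y^\circ$ on $X$ in the comparison group. Define
$$
\begin{aligned}
S_0&=\sqrt n\,\mathbb E_n[(T-\hat\lambda)G_0],\qquad G_0=(X_{-1}',G',DX',DG')',\\
S_1&=\sqrt n\,\mathbb E_n[(D-(1-D)e^{X'\hat\gamma})G],\\
S_2&=\sqrt n\,\mathbb E_n[(1-D)(\hat Y^\circ-X'\hat\beta)G],
\end{aligned}
$$
where $X_{-1}$ omits the constant. The statistic $S_0$ checks stationarity and is absent with panel data. The statistic $S_1$ is the imbalance left after weighting, and $S_2$ checks the linearity of the trend.

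Let $\eta,s_0,s_1,s_2$ be the influence functions of $\hat\tau,S_0,S_1,S_2$; see Lemma B.1. Let $\Omega$ be their covariance matrix and $\hat\Omega$ its sandwich estimator. Regress $\eta$ successively on $s_0$, on $(s_0,s_1)$ and on $(s_0,s_1,s_2)$. Write the fitted values as $L_0$, $L_0+L_1$ and $L_0+L_1+L_2$, and set
$$
\sigma_K^2=\operatorname{Var}(\eta-L_0),\quad A_K=\operatorname{Var}L_1,\quad B_K=\operatorname{Var}L_2,\quad C_K=\sigma_K^2-A_K-B_K .
$$
Each $L_j$ is a linear form whose coefficients depend only on $\Omega$. We write $\hat L_j,\hat\sigma,\hat A,\hat B,\hat C$ for the versions computed from $\hat\Omega$. With the Wald statistics $J_j=S_j'\hat\Omega_{jj}^{-1}S_j$, put
$$
U_0=\hat L_0(S_0),\qquad U_1=\hat L_1(S_0,S_1),\qquad U_2=\hat L_2\big(S_0,\ S_11\{J_1\le\sqrt n\},\ S_2\big),
$$
$$
\hat d=\hat\sigma\,n^{-1/4}\big(\sqrt{J_2}-\sqrt{J_1}\big).
$$
With panel data, $L_0=U_0=0$. A large positive $\hat d$ is evidence against the outcome model, and a large negative one is evidence against the propensity score model. If a first-step estimator does not exist or $\hat\Omega$ is singular, all statistics may be defined arbitrarily. This event has uniformly vanishing probability.

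### 3.2 A closed-form estimator that dominates the DR estimator

Let $\psi_a(x)=\max\{-a,\min(x,a)\}$. Our first estimator is
$$
\tilde\tau=\hat\tau-n^{-1/2}\big\{U_0+\psi_{\hat\kappa_1}(U_1)+\psi_{\hat\kappa_2}(U_2)\big\},\tag{3.1}
$$
where
$$
\hat\kappa=0.4\sqrt{\min(\hat A,\hat B)},\qquad\hat\kappa_1=(\hat\kappa+\hat d)_+,\qquad\hat\kappa_2=(\hat\kappa-\hat d)_+ .
$$

At least one of $U_1$ and $U_2$ is asymptotically pure noise that is contained in the error of $\hat\tau$. Subtracting its clipped value lowers the risk by an amount of order $\kappa$. The other statistic may be arbitrarily biased, but subtracting its clipped value costs at most $\kappa^2$. For small $\kappa$, the gain exceeds the cost whichever model is correct.

For inference, let $\xi_0,\xi_1,\xi_2$ be independent centered normal variables with variances $\hat C,\hat A,\hat B$. Let $q_j(a,b)$ be the $1-\alpha$ quantile of the absolute value of
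$$
Z_j(a,b)=\xi_0+\xi_1+\xi_2-\psi_a(\xi_j)+b .\tag{3.2}
$$
Our interval is $\tilde\tau\pm\hat c/\sqrt n$, where
$$
\hat c=\begin{cases}q_1(\hat\kappa_1,0),&\hat d>\hat\sigma,\\ q_2(\hat\kappa_2,0),&\hat d<-\hat\sigma,\\ \max_jq_j(\hat\kappa,\hat\kappa),&\text{otherwise.}\end{cases}
$$
Let $z$ be the $1-\alpha/2$ standard normal quantile.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix $K$.*

*(a) Let $P_n\in\mathcal M$ be any sequence along which $\Omega(P_n)$ converges, and evaluate all variances at the limit. Then $\sqrt n(\hat\tau-\tau(P_n))\Rightarrow N(0,\operatorname{Var}\eta)$, and $\sigma_K^2\le\operatorname{Var}\eta$. The sequence $\sqrt n(\tilde\tau-\tau(P_n))$ is tight, and each of its limits in distribution $Z$ satisfies*
$$
\mathbb P(|Z|\le x)\ge\mathbb P\big(|N(0,\sigma_K^2)|\le x\big)\quad\text{for all }x>0,
$$
$$
\mathbb E[Z^2]\le\sigma_K^2-\tfrac13\min(A_K,B_K).
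$$
*The first inequality is strict for every $x>0$ if $A_KB_K>0$.*

*(b) The interval is uniformly valid:*
$$
\liminf_{n\to\infty}\inf_{P\in\mathcal M}\mathbb P\big(\sqrt n\,|\tilde\tau-\tau(P)|\le\hat c\big)\ge1-\alpha .
$$
*Whenever $\hat\Omega$ is nonsingular, $\hat c\le z\hat\sigma\le z\hat\Omega_{\eta\eta}^{1/2}$. The first inequality is strict if $\hat A\hat B>0$.*

*(c) Let $P$ be interior. If exactly one working model holds, then for all large $K$ we have $\sqrt n(\tilde\tau-\tau)\Rightarrow N(0,V_K)$ and $\hat c\to_pz\sqrt{V_K}$, where $V_K\to V^*(P)$ as $K\to\infty$. If both hold, then $(\sigma_K^2,A_K,B_K)\to(V^e,A,B)$ as $K\to\infty$.*

Every sequence in $\mathcal M$ has a subsequence to which part (a) applies, so the comparison is uniform. It covers all symmetric losses that increase with the absolute error. There is no region of moderate misspecification in which the adjustment does asymptotic harm. By part (c), $\tilde\tau$ approaches the bound when exactly one model holds. When both hold and $AB>0$, its risk is below $V^e$ for large $K$.

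### 3.3 Reaching the bound

To approach $V^*$ when both models hold, we replace clipping by a nearly minimax rule for (2.4). Lemma A.2 constructs bounded Lipschitz functions $H_K$ for this purpose. With $\hat w=\psi_1(\hat d/\hat\sigma)$, and $\hat w_+$ and $\hat w_-$ its positive and negative parts, define
$$
\bar\tau_K=\hat\tau-n^{-1/2}\big\{U_0+(1-|\hat w|)H_K(U_1,U_2;\hat A,\hat B)+\hat w_+U_1+\hat w_-U_2\big\}.
$$

**Theorem 4.** *Let Assumptions 1 and 2 hold. At every interior $P\in\mathcal M$,*
$$
\lim_{K\to\infty}\operatorname{Risk}(\bar\tau_K,P)=V^*(P).
$$

The family $\bar\tau_K$ does not depend on $P$. As in Chamberlain (1987), the limit in $K$ is taken after the limit in $n$. We do not provide a data-driven choice of $K$.

## 4 Concluding remarks

The assumption that makes a DR estimator valid also carries information about the ATT. For logistic and linear working models, under Assumptions 1 and 2, we have determined exactly how much. The semiparametric bound is attained by locally efficient estimators but can be improved uniformly, apart from the cases identified in Theorem 1 and Corollary 1. A closed-form adjustment captures part of the gain when both models hold and, as $K$ grows, all of it when only one does.

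Our results are asymptotic, and we have not studied finite-sample performance. They give no guarantee when both models are wrong. We also have no closed form for $R(A,B)$ when $A$ and $B$ are comparable. Proposition 1 suggests that other multiply robust estimators can be improved in the same way, although each case needs its own uniform analysis.

## Appendix A: The Gaussian problem

Let $\xi_0,\xi_1,\xi_2$ be independent centered normal variables with variances $C>0$, $A$ and $B$, and let $\sigma^2=A+B+C$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Write $\mathrm{st}_a(x)=x-\psi_a(x)$ for soft thresholding, and
$$
r(t)=\mathbb E\,\mathrm{st}_t(N(0,1))^2=2\{(1+t^2)\Phi(-t)-t\phi(t)\}.
$$
The function $r$ is convex, $r(0)=1$ and $r(0.4)<0.505$.

We write $\preceq$ for stochastic order and use two standard facts. Sums of independent symmetric unimodal variables are symmetric unimodal. If $N$ is symmetric unimodal, then $\mathbb P(|N+y|\le x)$ is nonincreasing in $|y|$. Note that $\mathrm{st}_a(\xi_1)$ is symmetric unimodal.

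**Lemma A.1.** *Let $\kappa=0.4\sqrt{\min(A,B)}$, $0\le b\le\kappa\le a\le\infty$ and $u\in[-\infty,\infty]$. Put*
$$
Z=\xi_0+\mathrm{st}_a(\xi_1)+\xi_2-\psi_b(u+\xi_2).
$$
*Then, in the notation of (3.2),*
$$
|Z|\preceq|Z_1(a,b)|\preceq|Z_1(\kappa,\kappa)|\preceq|N(0,\sigma^2)| .
$$
*If $AB>0$, the last comparison is strict at every $x>0$. Moreover, $\mathbb E Z_1(\kappa,\kappa)^2\le\sigma^2-\min(A,B)/3$. The same statements hold with the indices 1 and 2 exchanged.*

*Proof.* **First comparison.** By symmetry, take $u\le0$. The variable $\xi_2-\psi_b(u+\xi_2)$ is the point of $[\xi_2-b,\xi_2+b]$ nearest to $-u$. It either equals $\xi_2+b$ or lies in $[0,\xi_2+b]$. Its absolute value is therefore at most $|\xi_2+b|$. The remaining sum $\xi_0+\mathrm{st}_a(\xi_1)$ is independent of it and symmetric unimodal.

**Second comparison.** Raising $b$ to $\kappa$ shifts a symmetric unimodal variable farther from zero. Next, attach an independent random sign to $\kappa$, which leaves the law of the absolute value unchanged. Let $v=B+C$. The density of $\xi_0+\xi_2\pm\kappa$ is proportional to $e^{-y^2/2v}\cosh(\kappa y/v)$, which is unimodal because $\kappa^2\le v$. The comparison now follows from $|\mathrm{st}_a(\xi_1)|\le|\mathrm{st}_\kappa(\xi_1)|$.

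**Third comparison.** It is an equality if $\kappa=0$, so let $\kappa>0$. Fix $x>0$, and define
$$
F(y)=\mathbb P(|\xi_0+\xi_2+y|\le x),\qquad\Delta(y)=\mathbb P(|\xi_1|>y)-\mathbb P(|\kappa+\mathrm{st}_\kappa(\xi_1)|>y).
$$
Then
$$
\mathbb P(|Z_1(\kappa,\kappa)|\le x)-\mathbb P(|N(0,\sigma^2)|\le x)=\int_0^\infty-F'(y)\Delta(y)\,dy .\tag{A.1}
$$
Here $-F'(y)=ye^{-y^2/2v}\chi(y)$, where $\chi(y)$ is a positive multiple of $\sinh(xy/v)/y$ and is therefore increasing.

Let $f$ be the density of $\xi_1$. For $y\ge\kappa$ we have $\Delta(y)=\mathbb P(y<\xi_1\le y+2\kappa)$. This is positive, and is at least $2\kappa f(4\kappa)$ on $[\kappa,2\kappa]$. For $0\le y<\kappa$ we have $\Delta(0)=0$ and
$$
\Delta'(y)=f(y-2\kappa)-2f(y)+f(y+2\kappa)\ge4\kappa^2\inf f''=-4\kappa^2f(0)/A\ge-0.64f(0).
$$
Since $\kappa^2\le0.16\min(A,v)$, the integral in (A.1) is at least
$$
\chi(\kappa)f(0)\kappa^3\big(3e^{-1.6}-0.64/3\big)>0 .
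$$

**Second moment.** The claim is trivial if $m=\min(A,B)$ is zero. Otherwise convexity gives
$$
1-r(\kappa/\sqrt A)\ge0.495\sqrt{m/A}\ge0.495\,m/A .
$$
Hence $\mathbb EZ_1(\kappa,\kappa)^2=C+B+\kappa^2+A\,r(\kappa/\sqrt A)\le\sigma^2-0.335\,m$. ∎

**Proof of Theorem 2.** Restricting (2.4) to one axis gives $R\ge\max(A,B)$, and adding the two observations gives $R\le A+B$. This settles the case $AB=0$. Soft thresholding both observations at $\kappa$ gives the upper bound in (a), by Lemma A.1 after subtracting $C$. The function $R$ is nondecreasing in each argument, because one can add independent noise and then average the randomized rule. Strict positivity in (a) therefore follows from (b).

For (b), symmetry and scaling let us take $A=1$ and $B=s^2$ with $s\to0$. In this proof only, let $X\sim N(a,1)$ and $Y\sim N(b,1)$ be independent, with $ab=0$. The target is $a+sb$. The rule $X+g(X,Y)$ has risk
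$$
1+2\mathbb E[(X-a)g]+\mathbb E[(g-sb)^2].\tag{A.2}
$$

**Upper bound.** Fix $\iota>0$, and put $\epsilon=(1+\iota)s^2/2$, $M=1/s$ and $t=s^{-1/4}$. Define
$$
h(x)=4\sqrt\pi\,x\phi(x),\qquad k(y)=2M\Big\{1-\sqrt{\tfrac M{M-1}}\,e^{-y^2/(2(M-1))}\Big\}.
$$
Gaussian integration gives $\int xh\phi=1$, $\int h^2=4\sqrt\pi$, and
$$
\bar k(b):=\mathbb E_bk(Y)=2M(1-e^{-b^2/2M}),\qquad v:=\mathbb E_0k(Y)^2=4M^2\Big(\frac M{\sqrt{M^2-1}}-1\Big)\to2 .
$$
The function $k$ increases with $|y|$ and is at most $2M$, so $4Mk-k^2$ also increases with $|y|$. Since $|Y|$ is stochastically increasing in $|b|$,
$$
\mathbb E_bk(Y)^2\le v+4M\bar k(b).\tag{A.3}
$$
Take
$$
g(x,y)=-\epsilon h(x)k(y)-j(x)+s\,\mathrm{st}_t(y),\qquad j(x)=\frac{\epsilon^2v}2\int_0^xh^2 .
$$
Then $\rho_0:=\sup j^2=\pi\epsilon^4v^2\sim(\pi/4)(1+\iota)^4s^8$.

If $b=0$, the variables $1$, $k(Y)$ and $\mathrm{st}_t(Y)$ are orthogonal. By Stein's identity, (A.2) equals
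$$
1+\mathbb E[-2j'+\epsilon^2vh^2+j^2]+s^2r(t)\le1+\rho_0+s^2r(t).
$$

If $a=0$, then $h(X)$ and $j(X)$ have mean zero, so their cross products with $\mathrm{st}_t(Y)-b$ vanish. We use (A.3) and the soft-thresholding bound of Donoho and Johnstone (1994),
$$
\mathbb E_b(\mathrm{st}_t(Y)-b)^2\le r(t)+\min(b^2,1+t^2).
$$
They show that (A.2) is at most
$$
1+\rho_0+s^2r(t)+s^2\min(b^2,1+t^2)-2\epsilon\bar k(b)\big\{1-2\epsilon M\,\mathbb Eh^2-\mathbb E[hj]\big\}.
$$
The term in braces tends to one. Since $t^2/M\to0$, we have $\bar k(b)\ge(1-o(1))\min(b^2,1+t^2)$ uniformly in $b$. The last two terms therefore have a nonpositive sum for small $s$. Finally, $r(t)=o(s^6)$. Letting $\iota\to0$ gives $\limsup\,(R(1,s^2)-1)/s^8\le\pi/4$.

**Lower bound.** For each small $s$, take any rule with maximum risk at most $1+\rho$, where $0<\rho\le s^8$. It suffices to show that $\liminf\rho/s^8\ge\pi/4$. Define
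$$
g_0(x)=\int g(x,y)\phi(y)\,dy,\quad g_1=g-g_0,\quad m(a)=\mathbb E_{a,0}\,g,\quad e(a)=\operatorname{Var}_{a,0}g .
$$
The function $m$ is smooth. On the axis $b=0$, (A.2) gives a differential inequality of the type used by Hodges and Lehmann (1951):
$$
2m'(a)+m(a)^2+e(a)\le\rho .\tag{A.4}
$$
It forces $|m|\le\sqrt\rho$. Indeed, a value below $-\sqrt\rho$ would make $m$ diverge at a finite point to the right, and a value above $\sqrt\rho$ would make it diverge to the left. Integrating (A.4), for fixed $N\ge1$,
$$
\int_{-N}^Ne(a)\,da\le I:=4\sqrt\rho+2N\rho=O(s^4).\tag{A.5}
$$
Also, $|m''(a)|=|\operatorname{Cov}_{a,0}((X-a)^2,g)|\le\sqrt{2e(a)}$. Consequently,
$$
|m'(0)|\le\frac{|m(s)-m(0)|}s+\int_0^s|m''|\le2s^3+\sqrt{2sI}=o(s^2).
$$
By (A.4) at $a=0$, we get $\mathbb E_{0,0}\,g^2=o(s^2)$. For fixed $b>0$, the Cauchy–Schwarz inequality then gives $\mathbb E_{0,\pm b}\,g=o(s)$. Hence $\mathbb E_{0,\pm b}(g\mp sb)^2\ge s^2b^2-o(s^2)$.

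Average (A.2) over $(0,b)$ and $(0,-b)$. With $\ell(y)=e^{-b^2/2}\cosh(by)-1$, we obtain
$$
s^2b^2-o(s^2)\le2\big|\mathbb E_{0,0}[X\,g_1(X,Y)\,\ell(Y)]\big|.\tag{A.6}
$$
Let $w_N(x)=\int_{-N}^N\phi(x-a)\,da$ and $Q_N=\int x^2\phi(x)^2/w_N(x)\,dx$. Since $\mathbb E_{a,0}\,g_1^2\le e(a)$, (A.5) implies
$$
\iint g_1(x,y)^2\,w_N(x)\phi(y)\,dx\,dy\le I .
$$
Moreover, $\mathbb E_0\ell^2=\cosh(b^2)-1$. The right side of (A.6) is therefore at most $2\{(\cosh(b^2)-1)Q_NI\}^{1/2}$. As $I=4\sqrt\rho\,(1+o(1))$,
$$
\liminf_{s\to0}\frac{\sqrt\rho}{s^4}\ge\frac{b^4}{16(\cosh(b^2)-1)Q_N}.
$$
We have $w_N\uparrow1$, and $w_1$ exceeds a positive multiple of $\phi$. Dominated convergence gives $Q_N\to1/(4\sqrt\pi)$. Letting $N\to\infty$ and $b\to0$, the right side tends to $\sqrt\pi/2$. ∎

For a function $H$ on $\mathbb R^2$, write
$$
R_H(A,B)=\sup_{u_1u_2=0}\mathbb E\big[(\xi_1+\xi_2-H(u_1+\xi_1,u_2+\xi_2))^2\big].
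$$
This is the maximum risk of $\delta(x)=x_1+x_2-H(x)$ in (2.4). It is convex in $H$, and continuous in $(A,B)$ when $H$ is bounded and Lipschitz.

**Lemma A.2.** *(a) If $AB>0$, then $R(A,B)$ is the supremum of the Bayes risks of finitely supported priors in (2.4).*

*(b) For each $K$ there is a bounded function $H_K(x;A,B)$, Lipschitz in $x$ uniformly in $(A,B)$ and continuous in $(A,B)$ uniformly in $x$, such that*
$$
\limsup_{K\to\infty}R_{H_K(\cdot;A_K,B_K)}(A_K,B_K)\le R(A,B)\quad\text{whenever }(A_K,B_K)\to(A,B).
$$

*Proof.* (a) Let $c$ exceed the supremum. On any finite set of parameters, the separating hyperplane theorem gives a rule with risk at most $c$. For each $u$, the rules with risk at most $c$ at $u$ form a convex subset of the $L^2$ space of the law at the origin. This set is closed by Fatou's lemma, and hence weakly closed. The set for $u=0$ is weakly compact. All these sets therefore have a common element, so $R\le c$.

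(b) For a positive integer $M$, define
$$
w(x)=\min\{1,(2-|x|/M)_+\},\qquad W(x)=w(x_1)w(x_2),
$$
$$
H^\infty(x)=x_1w(8x_1)+x_2w(8x_2).
$$
Fix a countable set of compactly supported Lipschitz functions $f$ that is dense in $L^2(\mathbb R^2)$. Enumerate the zero function and all functions $(1-W)H^\infty+f$ as $H^{(1)},H^{(2)},\dots$. We claim that $\inf_iR_{H^{(i)}}(A,B)=R(A,B)$. The zero function handles $AB=0$.

Let $AB>0$, take $H$ with $R_H\le R+\iota$, and put $H'=WH+(1-W)H^\infty$. Consider $u=(u_1,0)$; the other axis is symmetric. By convexity, the risk associated with $H'$ is at most
$$
\mathbb E[W(\xi_1+\xi_2-H)^2]+\mathbb E[(1-W)(\xi_1+\xi_2-H^\infty)^2].
$$
In the first term, $W\le w(u_1)+|\xi_1|/M$. The variable $|\xi_1|$ is at most a constant times the sum of the likelihood ratios of $(u_1\pm\sqrt A,0)$ to $u$. The risk bounds at these two points show that $\mathbb E[|\xi_1|(\xi_1+\xi_2-H)^2]$ is bounded uniformly in $u_1$. The first term is thus at most $w(u_1)(R+\iota)+O(1/M)$.

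In the second term, if $|\xi_2|\le M/8$ and $W<1$, then $H^\infty=\xi_2$. Since $|H^\infty|\le M/2$, this term is at most $(1-w(u_1))A+o(1)$ as $M\to\infty$, uniformly in $u_1$. Because $A\le R$, we get $R_{H'}\le R+\iota+o(1)$.

The function $WH$ belongs to $L^2(\mathbb R^2)$, and the normal densities are uniformly bounded. Replacing $WH$ by a sufficiently close $f$ proves the claim.

Finally, let $H_K$ be the average of $H^{(1)},\dots,H^{(K)}$ with weights proportional to
$$
\Big(\min_{l\le K}R_{H^{(l)}}(A,B)+1/K-R_{H^{(i)}}(A,B)\Big)_+ .
$$
The weights are continuous in $(A,B)$. By convexity, $R_{H_K}\le R_{H^{(i)}}+1/K$ for each $i\le K$. Continuity of each $R_{H^{(i)}}$ and the claim give (b). ∎

**Proof of Proposition 1.** The unbiased estimator has risk $\|f\|^2$. If $f\in\mathcal T_j$, the one-dimensional subproblem in direction $f$ shows that this risk is minimax.

Otherwise, let $f_j\ne0$ be the component of $f$ orthogonal to $\mathcal T_j$. Let $U_j\sim N(\langle f_j,h\rangle,\|f_j\|^2)$ be the observation in direction $f_j$. Subtract $\sum_j\psi_\kappa(U_j)$ from the unbiased estimator. By Stein's identity, the risk is at most
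$$
\|f\|^2-2\sum_j\|f_j\|^2\,\mathbb P(|U_j|<\kappa)+J^2\kappa^2 .
$$
At least one $U_j$ is centered. For small $\kappa$, the sum is therefore at least a positive constant times $\kappa$, uniformly in $h$. ∎

## Appendix B: Asymptotic properties of the DID estimators

**Lemma B.1.** *Fix $K$. For $P\in\mathcal P$ there are population values $\tau^\circ,\mu_0,\mu_1,\mu_2$ and uniformly bounded mean-zero functions $\eta,s_0,s_1,s_2$ with the following properties.*

*(a) Along every sequence in $\mathcal P$,*
$$
\sqrt n(\hat\tau-\tau^\circ)=\sqrt n\,\mathbb E_n\eta+o_p(1),\qquad S_j-\sqrt n\,\mu_j=\sqrt n\,\mathbb E_ns_j+o_p(1),
$$
*and $\hat\Omega-\Omega=O_p(n^{-1/2})$. The maps $\mu_j$ and $\Omega$ are continuous in total variation. With $\eta$ evaluated at $P$, $\tau^\circ(Q)-\tau^\circ(P)=\mathbb E_Q\eta+O(\|Q-P\|^2)$.*

*(b) We have $\mu_0=0$ on $\mathcal P$, $\tau^\circ=\tau$ on $\mathcal M$, and $\mu_j=0$ on $\mathcal M_j$. If $P\notin\mathcal M_j$, then $\mu_j(P)\ne0$ for all large $K$.*

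*(c) The eigenvalues of $\Omega$ are bounded away from zero on $\mathcal P$. On $\mathcal M_2$, $s_1$ is uncorrelated with $(s_0,s_2)$.*

*Proof.* (a) The population criterion for $\gamma$ is at most one at zero. It is at least $\varepsilon\mathbb E|X'\gamma|$ minus a constant. Its minimizer is thus uniformly bounded, and its Hessian is uniformly positive definite on bounded sets.

Every other quantity entering $\hat\tau$ and $S_j/\sqrt n$ is computed in sequence, as a sample average or a least squares coefficient. By Assumption 2, all population denominators and Gram matrices are uniformly nonsingular. The stacked estimating equations therefore have a block triangular Jacobian with uniformly bounded inverse. The estimating functions and their first two derivatives are uniformly bounded near the population solution.

Chebyshev's inequality and convexity give an $O_p(n^{-1/2})$ error for $\hat\gamma$, and the same rate follows for each later block in turn. A second-order Taylor expansion gives the linear representations. The sandwich estimator is a smooth function of bounded sample averages evaluated at these estimates, which gives its rate. The same expansion, with $Q$ in place of the empirical law, gives the remaining claims. The function $\eta$ is the one in Theorems 2 and 3 of SZ.

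We record the other influence functions. Let $\gamma$ and $\beta$ be the population values of $\hat\gamma$ and $\hat\beta$. Let $G_1$ and $G_2$ be the population residuals of $G$ on $X$, with weights $(1-D)e^{X'\gamma}$ and $1-D$, respectively. The first-order conditions allow us to replace $G$ by $G_j$ in $S_j$, which removes the first-order effects of $\hat\gamma$ and $\hat\beta$. Put
$$
k_0(X)=\frac{\mathbb E[Y\mid D=0,T=1,X]}\lambda+\frac{\mathbb E[Y\mid D=0,T=0,X]}{1-\lambda}.
$$
Then
$$
\begin{aligned}
s_0&=(T-\lambda)(G_0-\mathbb EG_0),\\
s_1&=(D-(1-D)e^{X'\gamma})G_1-\mu_1,\\
s_2&=(1-D)G_2(Y^\circ-X'\beta)-\mu_2-(T-\lambda)\,\mathbb E[(1-D)G_2k_0].
\end{aligned}
$$
On $\mathcal M_2$, the last formula becomes
$$
s_2=(1-D)G_2Y^\perp+(T-\lambda)\big\{(1-D)G_2k_0-\mathbb E[(1-D)G_2k_0]\big\}.\tag{B.1}
$$

(b) Stationarity gives $\mu_0=0$. Theorem 1 of SZ states that $\tau^\circ=\tau$ if the population fit of the propensity score or of the comparison trend is correct. The former holds on $\mathcal M_1$ and the latter on $\mathcal M_2$. For repeated cross-sections, the latter uses that the two comparison regressions have the same weighted design, so their difference is the projection of $m_0$.

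The remaining claims follow from
$$
\mu_1=\mathbb E[(p-(1-p)e^{X'\gamma})G],\qquad\mu_2=\mathbb E[(1-p)(m_0-X'\beta)G].
$$
Both moments vanish with $X$ in place of $G$, and the span of $X,g_1,g_2,\dots$ is dense.

(c) Consider $a\eta+a_0's_0+a_1's_1+a_2's_2$. We bound each coefficient in turn by a constant times the standard deviation of this combination.

- Only $\eta$ involves treated outcomes, and $\eta-\mathbb E[\eta\mid D,T,X]=Y^\perp/\mathbb E[D]$ on $\{D=1\}$. The conditional variance on this event bounds $|a|$.
- Of the remaining terms, only $s_2$ involves outcomes. The conditional variance given $(D,T,X)$ bounds $|a_2|$.
- The conditional variance given $(D,X)$ then bounds $|a_0|$, and the conditional variance given $X$ bounds $|a_1|$.

The constants are uniform by Assumption 2 and linear independence. Finally, $s_1$ is a function of $(D,X)$. On $\mathcal M_2$, both $s_0$ and $s_2$ have mean zero given $(D,X)$, by (B.1). ∎

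Define three closed, mutually orthogonal subspaces of $L^2(P)$:
$$
\begin{aligned}
\mathcal N_0&=\{(T-\lambda)f(D,X):\ \mathbb Ef=0\},\\
\mathcal N_1&=\{(D-p)f(X):\ \mathbb E[p(1-p)fX]=0\},\\
\mathcal N_2&=\{(1-D)Y^\perp f(X):\ \mathbb E[(1-D)fX]=0\}.
\end{aligned}
$$
With panel data, $\mathcal N_0=\{0\}$. The orthogonal projections onto them are
$$
\begin{aligned}
\Pi_0h&=(T-\lambda)\{\mathbb E[h\mid D,T=1,X]-\mathbb E[h\mid D,T=0,X]-b_0\},\\
\Pi_1h&=(D-p)\{\mathbb E[h\mid D=1,X]-\mathbb E[h\mid D=0,X]-X'b_1\},\\
\Pi_2h&=(1-D)Y^\perp\{\mathbb E[hY^\perp\mid D=0,X]-X'b_2\}/\omega^2(X),
\end{aligned}\tag{B.2}
$$
where $b_j$ is chosen so that the result lies in $\mathcal N_j$. These projections preserve boundedness. Substituting (2.1) gives
$$
\Pi_0\eta^e=0,\qquad\|\Pi_1\eta^e\|^2=A,\qquad\|\Pi_2\eta^e\|^2=B .\tag{B.3}
$$

**Lemma B.2.** *Let $P\in\mathcal M_j$ be interior, where $j\in\{1,2\}$.*

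*(a) For every bounded mean-zero $h\perp\mathcal N_0\oplus\mathcal N_j$, there are laws $P_t\in\mathcal M_j$, for small $|t|$, with $dP_t/dP=1+th+O(t^2)$ uniformly. They satisfy $\tau(P_t)=\tau(P)+t\,\mathbb E[\eta^eh]+o(t)$.*

*(b) As $K\to\infty$, $\sigma_K^2-A_K\to V^e-A$ if $j=1$, and $\sigma_K^2-B_K\to V^e-B$ if $j=2$. If $P\in\mathcal M_1\cap\mathcal M_2$, then also $\sigma_K^2\to V^e$.*

*Proof.* (a) Write $h=h_X+h_D+h_T+h_Y$, the increments of its conditional means given $X$, $(X,D)$, $(X,D,T)$ and the full observation. Multiply the four corresponding factors of $P$ by $1+th_X$, $1+th_D$, $1+th_T$ and $1+th_Y$. Since $\Pi_0h=0$, the term $h_T$ is a constant multiple of $T-\lambda$. Stationarity is thus preserved.

If $j=2$, then $\Pi_2h=0$ gives $\mathbb E[h_YY^\circ\mid D=0,X]=X'b$ for some $b$. The comparison trend changes by exactly $tX'b$ and remains linear.

If $j=1$, then $h_D=(D-p)X'b$ for some $b$. In this case, change the second factor by replacing $\gamma$ with $\gamma+tb$ instead. This multiplies it by $1+th_D+O(t^2)$.

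The path stays in $\mathcal P$ because $P$ is interior. The derivative of $\tau$ is $\mathbb E[\eta^eh]$ because $\eta^e$ is an influence function in the unrestricted model.

(b) By Lemma B.1, the derivative in (a) also equals $\mathbb E[\eta h]$. Taking $h=(I-\Pi_0-\Pi_j)(\eta-\eta^e)$ shows that $\eta-\eta^e\in\mathcal N_0\oplus\mathcal N_j$.

As $K$ grows, the spans of $s_0$ increase to a dense subspace of $\mathcal N_0$. On $\mathcal M_1$ we have $s_1=(D-p)G_1/(1-p)$. The elements of $G_1$ have dense span among the functions $f$ with $\mathbb E[pfX]=0$, so the spans of $s_1$ increase to a dense subspace of $\mathcal N_1$. On $\mathcal M_2$, (B.1) shows in the same way that the spans of $(s_0,s_2)$ increase to a dense subspace of $\mathcal N_0\oplus\mathcal N_2$.

The residual variance of $\eta$ on $(s_0,s_j)$ therefore converges to $\|(I-\Pi_0-\Pi_j)\eta^e\|^2$. For $j=1$, this residual variance is $\sigma_K^2-A_K$ by definition. For $j=2$, it is $\sigma_K^2-B_K$ by Lemma B.1(c). Now apply (B.3). If both models hold, then $\eta-\eta^e\in\mathcal N_0$, and so $\sigma_K^2\to V^e$. ∎

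**Lemma B.3.** *Let $P_n\in\mathcal M_1$ and let $\Omega(P_n)$ converge. Let $\xi_0,\xi_1,\xi_2$ be independent centered normal variables with the limiting variances $C_K,A_K,B_K$. Put $e_n=\sqrt n(\hat\tau-\tau(P_n))-U_0$. Every subsequence has a further subsequence along which:*

*(i) $\hat d\to_pd$ for a constant $d\in[0,\infty]$, and $U_21\{\hat d<0\}=O_p(1)$;*

*(ii) $(e_n,U_1)\Rightarrow(\xi_0+\xi_1+\xi_2,\ \xi_1)$;*

*(iii) if $d<\infty$, there are constants $u_n\to u\in[-\infty,\infty]$ such that $U_2-u_n\Rightarrow\xi_2$, jointly with (ii).*

*The same holds on $\mathcal M_2$, with the indices 1 and 2 exchanged and $\hat d$ replaced by $-\hat d$.*

*Proof.* On $\mathcal M_1$, the statistics $S_0$, $S_1$ and $J_1$ are $O_p(1)$, and $S_2=\sqrt n\,\mu_2(P_n)+O_p(1)$. The truncation in $U_2$ is inactive with probability tending to one. Pass to a subsequence along which $n^{1/4}\mu_2(P_n)$ converges or diverges in norm. Then $\hat d$ converges, with $d<\infty$ exactly in the first case. On $\{\hat d<0\}$ we have $J_2<J_1$, which completes (i).

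The coefficients of each $\hat L_j$ have error $O_p(n^{-1/2})$. They can therefore be replaced by their values at $P_n$ in $U_0$ and $U_1$. If $d<\infty$, then $S_2=O_p(n^{1/4})$, and the same replacement is valid in $U_2$. The bounded variables $\eta-L_0-L_1-L_2$, $L_1$ and $L_2$ are uncorrelated. The Lindeberg theorem gives (ii) and (iii), with $u_n=L_2(0,0,\sqrt n\,\mu_2(P_n))$ and a further subsequence along which $u_n$ converges.

On $\mathcal M_2$, only the treatment of $U_2$ changes. By Lemma B.1(c), the coefficient of $s_1$ in $L_2$ is zero, so its estimate is $O_p(n^{-1/2})$. The truncated $S_1$ is $O_p(n^{1/4})$. Their product is negligible, whatever the size of $\mu_1(P_n)$. ∎

**Proof of Theorem 3.** By passing to subsequences and by symmetry, we may assume that $P_n\in\mathcal M_1$ and that the conclusions of Lemma B.3 hold.

(a) The limit of $\hat\tau$ follows from Lemma B.1. Let $\kappa=0.4\sqrt{\min(A_K,B_K)}$, $a=\kappa+d$ and $b=(\kappa-d)_+$. If $d<\infty$, then (3.1) and Lemma B.3 give
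$$
\sqrt n(\tilde\tau-\tau(P_n))\Rightarrow Z=\xi_0+\mathrm{st}_a(\xi_1)+\xi_2-\psi_b(u+\xi_2).
$$
If $d=\infty$, then with probability tending to one $\hat\kappa_2=0$ and $\psi_{\hat\kappa_1}(U_1)=U_1$. The same formula then holds with $a=\infty$ and $b=0$. Lemma A.1 gives the claims.

(b) The inequalities for $\hat c$ follow from Lemma A.1 applied to the estimated variances. For coverage, take a sequence that attains the lower limit, and pass to a subsequence as above. The event $\hat d<-\hat\sigma$ has vanishing probability. Outside it, Lemma A.1 gives
$$
\hat c\ge q_1\big(\hat\kappa+\hat d_+,\ (\hat\kappa-\hat d_+)_+\big).
$$
The right side converges in probability to the $1-\alpha$ quantile of $|Z_1(a,b)|$ under the limiting variances. Here we use $C_K>0$, which makes the relevant distribution functions continuous and strictly increasing. Since $|Z|\preceq|Z_1(a,b)|$, the limiting coverage is at least $1-\alpha$.

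(c) If $P\in\mathcal M_1\setminus\mathcal M_2$, then $\mu_2(P)\ne0$ for large $K$, so $d=\infty$. Hence $Z=\xi_0+\xi_2$, whose variance is $V_K=\sigma_K^2-A_K$, and $\hat c\to_pz\sqrt{V_K}$. The limits in $K$ follow from Lemma B.2(b) and Theorem 1, whose proof below does not use this theorem. ∎

**Proof of Theorems 1 and 4.** Let $V^\dagger$ denote the expression claimed for $V^*(P)$. We show that
$$
\limsup_{K\to\infty}\operatorname{Risk}(\bar\tau_K,P)\le V^\dagger\le\operatorname{Risk}(\check\tau,P)\quad\text{for every }\check\tau .
$$

**Upper bound.** Fix $K$ and $L$. The inner limits in the definition of the risk are attained along a sequence of sample sizes and laws $P_n\in\mathcal M$ with $\|P_n-P\|\to0$. Then $\Omega(P_n)\to\Omega(P)$ and $\mu_j(P_n)\to\mu_j(P)$.

Suppose first that $P\in\mathcal M_1\setminus\mathcal M_2$ and that $K$ is large. Then eventually $P_n\in\mathcal M_1$, and $d=\infty$. Thus $\hat w=1$ with probability tending to one, and the scaled error converges to $N(0,\sigma_K^2-A_K)$. Lemma B.2(b) gives the bound. The case $P\in\mathcal M_2\setminus\mathcal M_1$ is symmetric.

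Now let both models hold at $P$. Pass to a subsequence lying in one model, say $\mathcal M_1$, and apply Lemma B.3. Then $\hat w\to_pw\in[0,1]$ and $\hat w_-U_2=o_p(1)$. Therefore
$$
\sqrt n(\bar\tau_K-\tau(P_n))=(1-w)\{e_n-H_K(U_1,U_2;A_K,B_K)\}+w(e_n-U_1)+o_p(1).
$$
If $w<1$, then $d<\infty$. The truncated square of the leading term is a bounded Lipschitz function of $(e_n,U_1,U_2-u_n)$, with constants that do not depend on $u_n$. Weak convergence is uniform over such functions. If $w=1$, only $(e_n,U_1)$ is involved.

In either case we may pass to the Gaussian limit, drop the truncation and use convexity of the square. Writing $R_{H_K}$ for $R_{H_K(\cdot;A_K,B_K)}(A_K,B_K)$, the limiting risk is at most
$$
(1-w)(C_K+R_{H_K})+w(C_K+B_K)\le C_K+R_{H_K},
$$
because $R_{H_K}\ge\max(A_K,B_K)$. Lemmas A.2(b) and B.2(b) show that the upper limit as $K\to\infty$ is at most $V^\dagger$.

**Lower bound.** Take finitely many scores $h_i$, each allowed by Lemma B.2(a) for a model containing $P$, and prior weights $\pi_i$. Let $P_{n,i}$ be the corresponding path at $t=n^{-1/2}$. Then
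$$
t_{n,i}=\sqrt n(\tau(P_{n,i})-\tau(P))\to t_i=\mathbb E[\eta^eh_i].
$$
The likelihood ratios $\ell_{n,i}=dP_{n,i}^n/dP^n$ satisfy
$$
\log\ell_{n,i}=\sqrt n\,\mathbb E_nh_i-\|h_i\|^2/2+o_p(1).
$$
The maximum truncated risk of any estimator over these laws is at least
$$
\mathbb E_P\Big[\min_x\sum_i\pi_i\,\ell_{n,i}\min\{(x-t_{n,i})^2,L\}\Big].
$$
The integrand is a nonnegative continuous function of $(\ell_{n,i},t_{n,i})_i$. By the portmanteau theorem, the lower limit is at least the corresponding Bayes risk in the Gaussian shift experiment. The truncation has no effect on that Bayes risk once $L$ exceeds the squared diameter of $\{t_i\}$.

If $P\in\mathcal M_j$, use multiples of $\eta^e-\Pi_j\eta^e$ as scores. The limit is the problem of estimating a normal mean, with variance $V^e-A$ for $j=1$ and $V^e-B$ for $j=2$. Finite priors approach its minimax risk, by the argument of Lemma A.2(a). This proves the lower bound when exactly one model holds. It also covers the case where both hold and $AB=0$.

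It remains to treat $P\in\mathcal M_1\cap\mathcal M_2$ with $AB>0$. Put
$$
f_1=\Pi_1\eta^e,\qquad f_2=\Pi_2\eta^e,\qquad f_0=\eta^e-f_1-f_2 .
$$
These functions are bounded and mutually orthogonal. Also $C=\|f_0\|^2=V^e-A-B$ is positive, because $f_0$ contains the orthogonal component $DY^\perp/\mathbb E[D]$. Use the scores
$$
h=u_0f_0/C+u_1f_1/A+u_2f_2/B,\qquad u_0\in\mathbb R,\quad u_1u_2=0 .
$$
Lemma B.2(a) supplies a path in $\mathcal M_1$ when $u_1=0$, and a path in $\mathcal M_2$ when $u_2=0$.

In the limit experiment we observe three independent normal variables with means $u_0,u_1,u_2$ and variances $C,A,B$. The target is $u_0+u_1+u_2$. Under independent priors on $u_0$ and $(u_1,u_2)$, the Bayes risks add. By Lemma A.2(a), their supremum over finite priors is $C+R(A,B)=V^\dagger$. ∎
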